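# Universal Privacy Mechanisms Might As Well Add Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A published statistic is read by consumers who already know different parts of the database. Gupte and Sundararajan showed that, for one count, a single noise-adding mechanism is optimal for all minimax consumers, and they asked about multiple queries. Exact optimality is known to fail already for two counts.

We show that noise addition remains approximately optimal for any number of queries, when a utility guarantee must hold whichever rows the consumer already knows. Every differentially private mechanism, however it adapts to the data, can be replaced by one list of linear queries with Gaussian noise, at essentially the same level of concentrated privacy. Consumers of counts lose at most an absolute constant factor. All other statistical consumers keep their guarantee with about quadratically more data.

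As a consequence, a single release can support exactly the tasks that are feasible in the non-interactive local model. We also determine the best guarantee for every workload and every database size up to a constant. For histograms, among mechanisms that favor no labeling of the cells, we show that geometric noise is universally optimal up to constants.

## 1. Introduction

**Publishing for Unknown Readers:** Suppose a health department publishes a private summary of its register. An insurer already knows the records of its members, and a hospital knows those of its patients. Each wants to learn about the remaining rows, and the department does not know which rows these are. Differential privacy [DMNS06] protects individuals whatever rows an attacker knows. A universal utility guarantee should likewise hold whatever rows a consumer knows.

Gupte and Sundararajan [GS10], following Ghosh, Roughgarden and Sundararajan [GRS09], obtained such a guarantee for one count. The curator adds geometric noise, and each consumer recovers its own optimal mechanism by post-processing. They left open multiple queries and other kinds of queries. Brenner and Nissim [BN10] ruled out an exact extension to sums, histograms or two counts, and asked for a useful approximate notion.

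**The Difficulty:** With many queries, adding noise is far from the best known method. Mechanisms that adapt to the data can answer exponentially many counts [BLR08, HR10], and can learn concepts that no short list of noisy counts reveals [KLNRS11]. It is natural to expect the best universal mechanism to be of this kind.

**Noise Addition Suffices:** We prove that this advantage disappears once the guarantee must hold for unknown side-information. From any private mechanism we extract a single matrix of linear queries. Releasing those queries with Gaussian noise serves every consumer of a count as well as the original mechanism did, up to a constant factor. The constant does not depend on the number of queries, the universe or the database size.

**The Power of One Release:** The same matrix simulates the original mechanism for every statistical decision problem, with polynomially more data. Thus a trusted curator who serves unknown consumers is, up to polynomial factors, no stronger than a one-round protocol with no trusted party. For learning parities from $n$ unknown rows, the collapse already occurs when the consumer knows $O(n^2)$ other rows. The exponent 2 is sharp.

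**Histograms:** In general the matrix records which queries the curator favors. If all labelings of the cells are treated alike, this choice disappears. We then recover an approximate form of the theorem of [GS10], with the geometric mechanism and pure privacy, for any number of cells.

## 2. Model and Results

### 2.1 Tables and Differential Privacy

Each row has a type in $U=\{1,\dots,N\}$, where $N\ge2$. A database is a *table* $u\in\mathbb N^N$ of counts, and $u$ and $u+e_z$ are neighbors. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. A table drawn from $\mathrm{Poi}(y)$ has independent Poisson entries with means $y_z$.

A mechanism $M$ assigns an output distribution $M(u)$ to each table. It is $\varepsilon$-differentially private ($\varepsilon$-DP) if likelihood ratios between neighbors lie in $[e^{-\varepsilon},e^{\varepsilon}]$. Most of our results need only a weaker condition.

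**Definition 1.** $M$ is *$\mu$-private* if $\chi^2(M(u+e_z)\,\|\,M(u))\le\mu^2$ for all $u$ and $z$.

An $\varepsilon$-DP mechanism is $\mu$-private with $\mu^2=(e^\varepsilon-1)(1-e^{-\varepsilon})$, so $\mu=2\sinh(\varepsilon/2)$. A mechanism with $\rho$-zero-concentrated privacy ($\rho$-zCDP) [BS16] is $\mu$-private with $\mu^2=e^{2\rho}-1$. Appendix A treats $(\varepsilon,\delta)$-DP.

### 2.2 Noise-Adding Mechanisms

For a matrix $A$ with $N$ columns, the *Gaussian mechanism* is
$$G_A(u)=Au+Z,\qquad Z\sim\mathcal N(0,I).$$
Its *sensitivity* is the largest Euclidean norm of a column of $A$. With sensitivity $\mu$, it is $(\mu^2/2)$-zCDP and $\sqrt{e^{\mu^2}-1}$-private.

The *geometric histogram* $H_\varepsilon$ releases the $N$ cells and their total. Each gets independent integer noise, equal to $j$ with probability proportional to $e^{-\varepsilon|j|/2}$. It is $\varepsilon$-DP.

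### 2.3 Minimax Information Consumers

A consumer knows part of the database, its *background* $a\in\mathbb N^N$. The database is $a+x$, where $x$ is unknown. The consumer sees $M(a+x)$ and applies a randomized rule $T$, which may depend on $a$. The mechanism is not told $a$. We consider three kinds of consumers.

A **count consumer** $c=(q,n,V)$ knows that $x$ has at most $n$ rows, all with types in $V\subseteq U$. It wants $q\cdot x$, or equivalently $q\cdot(a+x)$, for some $q\in\mathbb R^N$. Its loss is
$$L(M,c)=\sup_a\ \inf_T\ \max_x\ \mathbb E\big(T(M(a+x))-q\cdot x\big)^2 .$$

A **convex consumer** regards $x$ as a sample $\mathrm{Poi}(y)$ from a population $y$. It knows that $y$ lies in a compact convex set $S\subseteq\mathbb R_+^N$, which can express margins, bounds or monotonicity. It wants $q\cdot y$. We say that $M$ gives it *accuracy $r$* if, for every background, some rule satisfies $\Pr[\,|T-q\cdot y|<r\,]\ge3/4$ for all $y\in S$.

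A **general consumer** of size $n$ also faces $x\sim\mathrm{Poi}(y)$. It has any side-information $S\subseteq\{y\ge0:|y|\le n\}$, any finite set of actions, and any loss $\ell(y,\cdot)$ with values in $[0,1]$. We put
$$L(M,c)=\sup_a\ \inf_T\ \sup_{y\in S}\ \mathbb E\,\ell\big(y,T(M(a+x))\big).$$
We write $c_\lambda$ for the same consumer with $\lambda$ times as much data, that is, with $x\sim\mathrm{Poi}(\lambda y)$.

### 2.4 One Mechanism for All Consumers

**Theorem 1.** *Let $M$ be $\mu$-private. There is a matrix $A$ of sensitivity at most $\mu$, depending only on $M$, with the following properties.*

1. *(Counts) Every count consumer has $L(G_A,c)\le2L(M,c)$.*
2. *(Convex side-information) If $M$ gives a convex consumer accuracy $r$, then $G_A$ gives it root-mean-square error at most $4r$, for every background and every $y\in S$.*
3. *(All decisions) Every general consumer of size $n$ has, for all $\lambda\ge1$,*
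$$L(G_A,c_\lambda)\le L(M,c)+\sqrt{\mu n\big(\mu+\sqrt{\ln(N+1)}\big)/\lambda}.$$

If $M$ is $\rho$-zCDP with $\rho\le1$, then $G_A$ is $(\rho+O(\rho^2))$-zCDP. In part 3, for $\mu=O(1)$, an excess loss of $\gamma$ is reached with $O(n+\mu n^2\sqrt{\log N}/\gamma^2)$ rows. The replacement also preserves collusion-resistance across privacy levels (Section 4.2).

### 2.5 What a Single Release Can Support

A *task* is a set $\mathcal P$ of distributions on $U$ together with a loss in $[0,1]$. It defines a general consumer with $S=n\mathcal P$. A *statistical query* is a function $U\to[-1,1]$. An answer of tolerance $\tau$ is any number within $\tau$ of its mean.

**Theorem 2.** *Let $M$ be $\mu$-private, $n\ge1$ and $0<\gamma<1$.*

1. *There are $m=O((1+\mu n/\gamma)^4\log N)$ statistical queries with the following property. For every task, answers of tolerance $\gamma/(4\mu n\sqrt m)$ suffice to achieve loss at most $L(M,c)+5\gamma$.*
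2. *Let $D$ be a distribution of full support, and restrict to tasks with $\sum_zP_z^2/D_z\le\chi$ for all $P\in\mathcal P$. Put $B=\chi n^2/\gamma^2$. Then the same holds with $m=\lceil\mu^2B\rceil$. Moreover, the supremum over backgrounds in $L(M,c)$ may be replaced by an average over $a\sim\mathrm{Poi}(BD)$.*

Consider tasks indexed by $d$, with $\log N\le\mathrm{poly}(d)$. Call them *feasible* in a model if loss $\gamma$ can be achieved with $\mathrm{poly}(d,1/\gamma)$ rows, or with that many queries and that inverse tolerance. Running time is unrestricted.

**Corollary 3.** *The same tasks are feasible in the following four models:*

*(a) a $1$-DP release that works for every background;*

*(b) non-adaptive statistical queries;*

*(c) a $1$-DP release of a data-independent list of counts with geometric noise;*

*(d) non-interactive $1$-DP protocols in the local model.*

For counts we obtain a formula. Let $\|W\|_\infty$ be the largest absolute entry of $W$. Let $\gamma_2(W)$ be the minimum, over factorizations $W=RA$, of the largest row norm of $R$ times the largest column norm of $A$. For a workload matrix $Q$, define
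$$E(Q,n,\mu)=\inf_{M\ \mu\text{-private}}\ \max_{q\text{ a row of }Q}\sqrt{L(M,(q,n,U))}.$$

**Theorem 4.** *For every $Q$, every $n\ge1$ and $0<\mu\le1$,*
$$\tfrac13\Gamma\le E(Q,n,\mu)\le\tfrac54\Gamma,\qquad\text{where}\quad \Gamma=\min_W\Big\{n\|Q-W\|_\infty+\frac{\gamma_2(W)}\mu\Big\}.$$

### 2.6 Histograms

A guarantee holds *for all labelings* if it is given to a consumer and to every consumer obtained from it by permuting the types. To measure the error in a whole table we use a Huber-type distance:
$$\psi(v)=\sum_z\min\{\varepsilon^2v_z^2,\ \varepsilon|v_z|\},\qquad d_\varepsilon(x,x')=\sqrt{\psi(x-x')}.$$
This is a metric, because $\min\{t,\sqrt t\}$ is increasing and subadditive.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for $\varepsilon\le1$. Let $M$ be any $\varepsilon$-DP mechanism, possibly designed for the consumer at hand, whose guarantee holds for all backgrounds and all labelings.*

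1. *If $M$ gives a count consumer loss $r^2$, then $H_\varepsilon$ gives it loss at most $19r^2$. If $M$ gives a convex consumer accuracy $r$, then $H_\varepsilon$ gives it root-mean-square error at most $17r$.*
2. *Let $S$ be an arbitrary set of tables of equal size, and let $r\ge0$. Suppose $M$ lets a consumer recover each $x\in S$ to $d_\varepsilon$-distance $r$ with probability at least $3/4$. Then $H_{C\varepsilon}$ lets it do so to distance $(C+2)r$.*

The case $r=0$ of part 2 is the zero-one loss considered in [GS10].

### 2.7 Comparison with Exact Universal Optimality

The benchmark in [GS10] is a mechanism that knows everything about the consumer. With many counts, this benchmark cannot be approximated. Each count alone can be answered with error $O(1/\varepsilon)$, but answering all of them so accurately permits reconstruction [DN03].

Our benchmark is any competing release that does not know the background. In Theorem 5 the competitor also does not know the labeling. Note that the mechanism of Theorem 1 has concentrated rather than pure privacy. Corollary 3 and Theorem 5 stay within pure privacy.

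### 2.8 Related Work

Fernandes et al. [FMPD22] study universal optimality in metric privacy. Zhang [Zha26] computes a price of universality for a single locally private state.

The closest results concern consumers without side-information. Bhaskara et al. [BDKT12] average over translations to reduce to data-independent noise on unbounded databases. Gaussian versions of the matrix mechanism [LHRMM10] are near-optimal for large databases [NTZ13, ENU20] and among unbiased mechanisms [NT24]. For small databases, a projection step makes them near-optimal in average error [Nik15], but they can be exponentially suboptimal in worst-case error. Theorem 1 allows every $n$, biased and nonlinear rules, and side-information, with one matrix for all consumers.

The approximate $\gamma_2$ norm in Theorem 4 also governs the non-interactive local model [ENU20]. Cheu and Ullman [CU21] prove exponential lower bounds for parity in the pan-private and robust shuffle models. Those models restrict the curator, whereas ours does not. Our title echoes the analogous theorem for streaming algorithms [LNW14].

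We use several known techniques. The matrix $J$ below is a central-model version of the channel matrix of [ACT20]. Information inequalities for minimax risk are from [BL91], and the passage to affine estimators follows [Don94, JN09]. The projection analysis is from [NTZ13], and the packing argument in Theorem 5 follows [Bir83].

## 3. Characterizing What a Consumer Can Learn

Fix a $\mu$-private $M$. For an output $o$, define the *score*
$$\phi_z(u,o)=\frac{dM(u+e_z)}{dM(u)}(o)-1 .$$
Under $M(u)$ it has mean zero and variance at most $\mu^2$. For square-integrable $f$,
$$\mathbb E_{o\sim M(u+e_z)}f(o)=\mathbb E_{o\sim M(u)}\big[f(o)(1+\phi_z(u,o))\big].\tag{1}$$

Let $J(u)$ be the covariance matrix of $(\phi_z(u,o))_z$ under $M(u)$. For a positive vector $\beta$, put
$$K_\beta=\mathbb E_{u\sim\mathrm{Poi}(\beta)}J(u),\qquad \|h\|_{K_\beta}^2=h^\top K_\beta h,\qquad \|h\|_{1/\beta}^2=\sum_z h_z^2/\beta_z .$$
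These matrices are positive semidefinite, with entries bounded by $\mu^2$. Choose a sequence $b\to\infty$ along which $K_{b\mathbf 1}$ converges to some $K$, and set
$$A=K^{1/2}.$$
This is the matrix of Theorem 1. Its columns have norm $\sqrt{K_{zz}}\le\mu$. All limits in $b$ are taken along this sequence.

Shifting a Poisson variable of mean $b$ by one has $\chi^2$-divergence $1/b$. Hence, for $a\sim\mathrm{Poi}(b\mathbf 1)$ and $x\in\mathbb Z^N$,
$$\mathrm{TV}(a+x,\ a)\le|x|/(2\sqrt b).\tag{2}$$

The consumer's *view* $\mathcal V_y$ is the law of $(a,M(a+x))$, where $a\sim\mathrm{Poi}(\beta)$ and $x\sim\mathrm{Poi}(y)$ are independent. The next theorem says that the view depends on $y$ essentially only through a linear map. Operations on vectors are entrywise.

**Theorem 6.** *Let $y,y'\ge y^*\ge0$, and write $y'-y=k+y^*g$ with $k,g\in\mathbb R^N$. Then*
$$\mathrm{TV}(\mathcal V_y,\mathcal V_{y'})\le\tfrac12\|k\|_{K_\beta}+\tfrac12\Big(\sum_zy_z^*g_z^2\Big)^{1/2}+\|y\|_{1/\beta}+\|y'\|_{1/\beta}+\tfrac12\|k\|_{1/\beta}.$$

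The part $k$ of the difference is hidden by the mechanism, and the part $y^*g$ is hidden by sampling. The last three terms vanish as the background grows.

The idea is to reverse the order of events. Rather than add unknown rows and then run $M$, we run $M$ first and then delete rows from the consumer's copy of the database. Deletions commute, so every derivative in $y$ can be evaluated at the same distribution of inputs.

Formally, draw $u\sim\mathrm{Poi}(\beta)$ and $o\sim M(u)$. For $w\ge0$, delete each row of type $z$ independently with probability $1-e^{-w_z/\beta_z}$. Let $\mathcal W_w$ be the joint law of the surviving table and $o$. By Poisson thinning, $\mathcal W_w$ is the law of $(a',M(a'+x'))$ for independent
$$a'\sim\mathrm{Poi}(\beta e^{-w/\beta}),\qquad x'\sim\mathrm{Poi}(\beta-\beta e^{-w/\beta}).\tag{3}$$

**Lemma 7.** $\mathrm{TV}(\mathcal V_y,\mathcal W_y)\le\|y\|_{1/\beta}$.

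*Proof.* The Hellinger affinity of $\mathrm{Poi}(s)$ and $\mathrm{Poi}(s')$ is $\exp(-\frac12\|\sqrt s-\sqrt{s'}\|^2)$. So their total variation distance is at most $\|\sqrt s-\sqrt{s'}\|$.

Apply this to $(a,x)$ and $(a',x')$ with $w=y$. In the squared norm, coordinate $z$ of the background contributes $\beta_z(1-e^{-y_z/2\beta_z})^2\le y_z^2/4\beta_z$. Coordinate $z$ of the unknown rows contributes at most $y_z-\beta_z(1-e^{-y_z/\beta_z})\le y_z^2/2\beta_z$. ∎

*Proof of Theorem 6.* Let $|f|\le1/2$ and $F(w)=\int f\,d\mathcal W_w$. By (3), $F$ is smooth. We bound its gradient in two ways.

Let $f_w(u,o)$ be the expectation of $f$ over the deletions, given $(u,o)$. Deleting with parameter $w+te_z$ is the same as deleting with $te_z$ and then with $w$. By dominated convergence,
$$\partial_zF(w)=\mathbb E\Big[\frac{u_z}{\beta_z}\big(f_w(u-e_z,o)-f_w(u,o)\big)\Big].$$
Apply the Poisson identity $\mathbb E[u_zH(u)]=\beta_z\mathbb E[H(u+e_z)]$ to the first term, and then apply (1). This gives
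$$\partial_zF(w)=\mathbb E\Big[f_w(u,o)\Big(\phi_z(u,o)-\frac{u_z-\beta_z}{\beta_z}\Big)\Big].$$
The law of $(u,o)$ does not depend on $w$, and $|f_w|\le1/2$. By Cauchy–Schwarz,
$$|\nabla F(w)\cdot k|\le\tfrac12\|k\|_{K_\beta}+\tfrac12\|k\|_{1/\beta}.$$

Next, $F(w)$ is the expectation of a function of $(a',x')$ bounded by $1/2$. The pairs $(a'_z,x'_z)$ are independent. By (3), their Fisher information about $w_z>0$ is
$$\frac1{\beta_z(e^{w_z/\beta_z}-1)}\le\frac1{w_z}.$$
So for $w\ge y^*$, Cauchy–Schwarz gives
$$|\nabla F(w)\cdot(y^*g)|\le\tfrac12\Big(\sum_zy^*_zg_z^2\Big)^{1/2}.$$

Add the two bounds and integrate along the segment from $y$ to $y'$. The supremum over $f$ bounds $\mathrm{TV}(\mathcal W_y,\mathcal W_{y'})$, and Lemma 7 completes the proof. ∎

## 4. Applications of the Characterization

### 4.1 Replacing a Mechanism by Gaussian Noise

We now prove Theorem 1. Throughout, $a\sim\mathrm{Poi}(b\mathbf 1)$. A consumer of $G_A$ can subtract its background, so in effect it observes $Ax+Z$.

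*Proof of part 1.* Let $r^2>L(M,c)$. For each $a$, choose a rule $T_a$ with mean squared error at most $r^2$. By Jensen's inequality it may be taken deterministic.

Let $p\ge0$ be supported on $V$, with $|p|\le1$. Let $x^{(j)}$ be the table formed by $j$ independent draws, each yielding a row of type $z$ with probability $p_z$ and no row with probability $1-|p|$. The polynomial
$$F(p)=\mathbb E\,T_a\big(M(a+x^{(n)})\big)$$
satisfies $|F(p)-nq\cdot p|\le r$.

Put $u=a+x^{(n-1)}$ and $o\sim M(u)$. Differentiating and using (1),
$$\partial_zF(p)=n\,\mathbb E[T_a(o)\phi_z(u,o)]=n\,\mathbb E\big[(T_a(o)-q\cdot x^{(n-1)})\,\phi_z(u,o)\big].$$
The second equality holds because the score has conditional mean zero. Thus, for $h$ supported on $V$,
$$|\nabla F(p)\cdot h|\le nr\big(h^\top\mathbb E[J(u)]\,h\big)^{1/2}.$$
By (2), $\mathbb E J(u)\to K$ uniformly in $p$. Integrating from $p'$ to $p$ and letting $b\to\infty$ gives
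$$nq\cdot(p-p')\le2r+nr\|A(p-p')\|.$$

By the minimax theorem for bilinear functions, there is a single vector $v$ with
$$\|v\|\le r,\qquad n(q-A^\top v)\cdot(p-p')\le2r\quad\text{for all }p,p'.\tag{4}$$
Every admissible table $x$ has the form $np$. So $(q-A^\top v)\cdot x$ ranges within an interval of length $2r$. Let $v_0$ be its midpoint. The estimate $v\cdot(Ax+Z)+v_0$ has bias at most $r$ and variance at most $r^2$. ∎

*Proof of part 2.* Under the population $y$, the estimate $v\cdot(Ax+Z)$ has standard deviation
$$s(v,y)=\Big(\|v\|^2+\sum_zy_z(A^\top v)_z^2\Big)^{1/2}.$$
For $y^+,y^-,y^0\in S$, put $h=(y^+-y^-)/2$ and
$$\Xi=(q-A^\top v)\cdot h+s(v,y^0).$$
We claim that for each such triple, some $v$ with $\|v\|\le4r$ has $\Xi\le4r$. If $q\cdot h\le2r$, take $v=0$.

Otherwise, put
$$t=\frac{2r}{q\cdot h}<1,\qquad y=\frac{y^0+y^-}2,\qquad y'=y+th,\qquad y^*=\frac{y^0}2 .$$
Both $y$ and $y'$ lie in $S$ and dominate $y^*$. Their values under $q$ differ by $2r$. Accuracy $r$ therefore forces $\mathrm{TV}(\mathcal V_y,\mathcal V_{y'})\ge1/2$ for every $b$.

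Let $\Sigma=I+A\,\mathrm{diag}(y^*)A^\top$ and $v_1=\Sigma^{-1}Ah$, and put $\omega=v_1^\top\Sigma v_1=v_1\cdot Ah$. Apply Theorem 6 with $g=tA^\top v_1$, so that $Ak=tv_1$. Letting $b\to\infty$,
$$1\le t\Big(\|v_1\|+\big(\textstyle\sum_zy_z^*(A^\top v_1)_z^2\big)^{1/2}\Big)\le t\sqrt{2\omega}.$$
Take $v=(q\cdot h)v_1/\omega$. Then $(q-A^\top v)\cdot h=0$, and
$$s(v,y^0)^2\le2v^\top\Sigma v=2(q\cdot h)^2/\omega\le4t^2(q\cdot h)^2=16r^2 .$$
This proves the claim.

The function $\Xi$ is continuous, convex in $v$ and concave in $(y^+,y^-,y^0)$. By the minimax theorem, one $v$ has $\Xi\le4r$ for all triples. The maximum of the first term of $\Xi$ is the worst-case bias after adding the best constant. The maximum of the second is the worst-case standard deviation. The two terms involve different variables, so these maxima sum to at most $4r$. ∎

*Proof of part 3.* Let $\mathcal K=\{y\ge0:|y|\le n\}$. The consumer $c_\lambda$ computes
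$$Y=(Ax+Z)/\lambda=Ay+\xi+Z/\lambda,\qquad \xi=A(x-\lambda y)/\lambda .$$
Here $\mathbb E\|\xi\|^2\le\mu^2n/\lambda$. It chooses $\hat y\in\mathcal K$ minimizing $\|Y-A\hat y\|$.

Put $\Delta=A(\hat y-y)$. Projection onto a convex set gives $\|\Delta\|^2\le(\xi+Z/\lambda)\cdot\Delta$, and hence $\|\Delta\|^2\le\|\xi\|^2+2Z\cdot\Delta/\lambda$. The set $A\mathcal K$ is the convex hull of $N+1$ points of norm at most $\mu n$. Therefore
$$\mathbb E\|\Delta\|^2\le\frac{\mu n}\lambda\Big(\mu+2\sqrt{2\ln(N+1)}\Big).$$

The consumer now simulates a view from $\mathcal V_{\hat y}$ and applies a near-optimal rule for $M$ with the simulated background. By Theorem 6 with $g=0$, its loss exceeds $L(M,c)$ by at most $\frac12\mathbb E\|\Delta\|+o(1)$. The last term vanishes uniformly over $\mathcal K$ as $b\to\infty$. ∎

### 4.2 Consumers at Different Privacy Levels

As in [GS10], a curator may give different releases $M_1,\dots,M_j$ to consumers at levels $\mu_1>\dots>\mu_j$. The scheme is *collusion-resistant* if $(M_i,\dots,M_j)$ is jointly $\mu_i$-private for each $i$.

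**Lemma 8.** *Every such scheme can be replaced by Gaussian mechanisms $G_{A_1},\dots,G_{A_j}$, where $A_i$ has sensitivity at most $\mu_i$ and satisfies Theorem 1 for $M_i$. Each release can be generated by post-processing the preceding one.*

*Proof.* Construct $A_i$ from $(M_i,\dots,M_j)$, using one sequence of $b$ for all $i$. The score of a marginal is the conditional expectation of the joint score, so $A_{i+1}^\top A_{i+1}\preceq A_i^\top A_i$. Hence $A_{i+1}=C_iA_i$ for a contraction $C_i$. To obtain release $i+1$, multiply release $i$ by $C_i$ and add $\mathcal N(0,I-C_iC_i^\top)$. ∎

A coalition therefore learns exactly what its most trusted member learns.

### 4.3 Reduction to Statistical Queries

*Proof of Theorem 2.* We find an $m\times N$ matrix $R$, with columns of norm at most $2\mu$, that controls $h=n(P-P')$ for all $P,P'\in\mathcal P$.

For part 1, put $\eta=\min\{1,\gamma^2/(\mu n)^2\}$. By the Johnson–Lindenstrauss lemma, some $R$ with $m=O(\eta^{-2}\log N)$ rows satisfies $\|R^\top R-A^\top A\|_\infty\le\eta\mu^2$. Since $|h|\le2n$,
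$$\|Ah\|\le\|Rh\|+2\gamma .$$

For part 2, take $\beta=BD$, so that $\|nP\|_{1/\beta}\le\gamma$ for $P\in\mathcal P$. The matrix $K_\beta^{1/2}\mathrm{diag}(\beta)^{1/2}$ has squared Frobenius norm at most $\mu^2B\le m$. Its singular values beyond the first $m$ are therefore at most 1. Let $R$ be $K_\beta^{1/2}$ followed by the projection onto its top $m$ left singular vectors (all of them if $m\ge N$). Then
$$\|h\|_{K_\beta}\le\|Rh\|+\|h\|_{1/\beta}\le\|Rh\|+2\gamma .$$

In both cases the queries are the rows of $R/(2\mu)$. Given the answers, choose any $\hat P\in\mathcal P$ consistent with them. Then $\|nR(P-\hat P)\|\le\gamma$. Theorem 6 with $g=0$ gives
$$\mathrm{TV}(\mathcal V_{nP},\mathcal V_{n\hat P})\le\tfrac32\gamma+3\gamma<5\gamma,$$
where in part 1 we take $\beta=b\mathbf 1$ with $b$ large. Simulate $\mathcal V_{n\hat P}$ and apply a near-optimal rule for $M$. ∎

*Proof of Corollary 3.* Theorem 2 gives (a)⇒(b).

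For (b)⇒(c), rescale each query to $[0,1]$ and round it to $O(\log(1/\tau))$ binary digits. Each digit defines a count. Split the privacy budget evenly among these counts, and publish any coins used to choose the queries. The consumer subtracts its background and divides by $n$. By Chebyshev's inequality, polynomially large $n$ gives all answers within tolerance, except with probability $\gamma$.

The implication (c)⇒(a) is immediate. Finally, non-interactive local protocols and non-adaptive statistical query algorithms simulate each other with polynomial overhead [KLNRS11]. This gives (b)⇔(d). ∎

**Example (the exponent 2 is sharp).** Let the unknown rows be uniform points of $\{0,1\}^d$, labeled by an unknown parity that the consumer must identify. With no background, $O(d)$ rows suffice [KLNRS11].

For the uniform $D$ we have $\chi=2$. Learning parities requires exponentially many statistical queries or exponentially small tolerance [Kea98]. By Theorem 2, a random background of $O(n^2)$ rows therefore forces $n=2^{\Omega(d)}$.

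Conversely, private multiplicative weights [HR10] answers all parity counts of a $t$-row table to within $\sqrt t\,\mathrm{poly}(d)$, under $(1,2^{-d})$-DP. So it serves every background of at most $n^2/\mathrm{poly}(d)$ rows once $n\ge\mathrm{poly}(d)$. By Appendix A, the lower bound also holds at this privacy level.

### 4.4 The Best Guarantee for a Workload

*Proof of Theorem 4.* Suppose $M$ gives every row $q$ of $Q$ loss less than $r^2$. Take $v_q$ from (4), and let $W$ have rows $A^\top v_q$. Then $\gamma_2(W)\le r\mu$. Taking $\{p,p'\}=\{0,e_z\}$ in (4) gives $n\|Q-W\|_\infty\le2r$. Hence $\Gamma\le3r$.

Conversely, factor an optimal $W$ as $RA$, where $A$ has sensitivity at most $\mu'=\sqrt{\ln(1+\mu^2)}$ and the rows of $R$ have norm at most $\gamma_2(W)/\mu'$. Then $G_A$ is $\mu$-private. Each entry of $R(Ax+Z)$ has bias at most $n\|Q-W\|_\infty$ and standard deviation at most $\gamma_2(W)/\mu'$. Finally, $\mu'\ge\frac45\mu$. ∎

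### 4.5 Universal Optimality of the Geometric Histogram

Given $M$ as in Theorem 5, draw a uniform permutation $\pi$ of the types and set $\bar M(u)=(\pi,M(\pi u))$. This mechanism is $\varepsilon$-DP. It provides every guarantee that $M$ provides for all labelings.

*Proof of part 1.* The matrix $K$ of $\bar M$ is invariant under permutations, so $K=sI+t\mathbf 1\mathbf 1^\top$. Its off-diagonal entries give $t\le\mu^2$, and its trace gives $s\le N\mu^2/(N-1)\le2\mu^2$.

Define $A'x=\sqrt2\mu\,(x,\sum_zx_z)$. Then $K\preceq A'^\top A'$, so $A=C_0A'$ for a contraction $C_0$.

Each noise variable of $H_\varepsilon$ has variance at most $8/\varepsilon^2$. Applying $\sqrt2\mu C_0$ to the release therefore yields $Ax$ plus centered noise of covariance at most $(16\mu^2/\varepsilon^2)I\preceq18I$. Use the affine estimates of Section 4.1. Their bias is unchanged, and their variance grows by a factor of at most 18. This gives the bounds $19r^2$ and $4\sqrt{18}\,r\le17r$. ∎

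Part 2 needs control over pairs of tables that are far apart, where total variation is too weak.

**Lemma 9.** *Let $a\sim\mathrm{Poi}(b\mathbf 1)$. Along a subsequence of $b$, all tables with $|x|=|x'|$ satisfy*
$$\lim_b\ \mathbb E_a\,\mathrm{KL}\big(\bar M(a+x)\,\|\,\bar M(a+x')\big)\le2\psi(x'-x).$$

*Proof.* Extend $\bar M$ to $\mathbb Z^N$ by replacing negative entries with zero. It remains $\varepsilon$-DP. By a diagonal argument, we may assume that
$$\Phi(v)=\lim_b\mathbb E_a\,\mathrm{KL}\big(\bar M(a)\,\|\,\bar M(a+v)\big)$$
exists for all $v\in\mathbb Z^N$. The function $\Phi$ is invariant under permutations, and $\Phi(0)=0$. By (2), the limit in the lemma is $\Phi(x'-x)$.

Let $f(u,o)=\ln\frac{d\bar M(u)}{d\bar M(u+e_z)}(o)$, which lies in $[-\varepsilon,\varepsilon]$. Then
$$D_z(v):=\Phi(v+e_z)-\Phi(v)=\lim_b\mathbb E_a\mathbb E_{o\sim\bar M(a)}f(a+v,o),$$
so $|D_z|\le\varepsilon$. Shifting the background and using (2),
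$$D_z(v+e_{z'})=\lim_b\mathbb E_a\mathbb E_{o\sim\bar M(a-e_{z'})}f(a+v,o).$$
Outputs on neighboring tables are within $\varepsilon/2$ in total variation. Hence $|D_z(v+e_{z'})-D_z(v)|\le\varepsilon^2$.

Let $\sigma$ swap $z$ and $z'$. Symmetry gives $D_{z'}(w)=D_z(\sigma w)$, and $|w-\sigma w|=2|w_z-w_{z'}|$. Therefore
$$|\Phi(w+e_z)-\Phi(w+e_{z'})|\le2\varepsilon\min\{1,\ \varepsilon|w_z-w_{z'}|\}.$$

Now let $v\ne0$ have sum zero, and choose $v_z>0>v_{z'}$. Moving one unit from $z$ to $z'$ changes $\Phi$ by at most
$$2\varepsilon\min\{1,\varepsilon|v_z|\}+2\varepsilon\min\{1,\varepsilon|v_{z'}|\}.$$
Repeat until the vector is zero. Cell $z$ takes part in $|v_z|$ moves, and its magnitude only decreases. Summing gives $\Phi(v)\le2\psi(v)$. ∎

*Proof of part 2.* Let $S'\subseteq S$ be a maximal set with pairwise $d_\varepsilon$-distances greater than $2r$. From $\bar M$, the consumer can identify each member of $S'$ with probability at least $3/4$.

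By Pinsker's inequality and Lemma 9, distinct members of $S'$ have $\psi(x'-x'')\ge1/4$. Fix $x^*\in S'$, and let $\nu(t)$ count the $x'\in S'$ with $\psi(x'-x^*)\le t$. Fano's inequality and Lemma 9 give $\frac34\ln\nu(t)\le2t+\ln2$. So $\nu(t)\le3e^{3t}$.

The consumer of $H_{C\varepsilon}$ outputs the maximum likelihood table $\hat x\in S'$, using the $N$ noisy cells. Put $\eta=C\varepsilon/2$. The affinity between one noise variable and its shift by $j\ge0$ is
$$e^{-\eta j/2}\big(1+j\tanh(\eta/2)\big)\le e^{-\eta j/2}(1+\eta j/2)\le\exp\big(-\tfrac1{16}\min\{\eta j,\eta^2j^2\}\big).$$
So, for $C\ge2$, if the true table is $x^*$ then
$$\Pr\nolimits_{x^*}[\hat x=x']\le e^{-C\psi(x'-x^*)/32}.$$

Let $\mathcal E_t$ be the event that $\hat x\ne x^*$ and $\psi(\hat x-x^*)\ge t$. Group the candidates according to $i/4\le\psi<(i+1)/4$. For a large absolute constant $C$,
$$\Pr\nolimits_{x^*}[\mathcal E_t]\le e^{-t}\sum_{i\ge1}3e^{3(i+1)/4}\,e^{-(C/32-1)i/4}\le e^{-t}/16 .$$

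Finally, let the true table be any $x\in S$, and choose $x^*\in S'$ with $d_\varepsilon(x,x^*)\le2r$. A likelihood ratio lying in $[e^{-s},e^s]$ has second moment at most $2\cosh s-1\le e^{\min\{s,s^2\}}$. Multiplying over the cells, the likelihood ratio of $x$ to $x^*$ has second moment at most
$$\exp\big((C/2)^2\psi(x-x^*)\big)\le e^{C^2r^2}.$$
Take $t=C^2r^2$. Cauchy–Schwarz gives $\Pr_x[\mathcal E_t]\le1/4$. Outside $\mathcal E_t$ we have $d_\varepsilon(\hat x,x)\le Cr+2r$. ∎

## 5. Conclusion

A curator who must serve consumers with unknown side-information can confine itself to choosing linear queries and adding noise. This costs a constant factor for counts and a polynomial amount of data for arbitrary statistical decisions. The exponential gains of data-dependent mechanisms do not extend to well-informed consumers.

Two questions remain open. For a consumer who wants a whole vector under convex side-information, we do not know whether the overhead in Theorem 1 can be made polylogarithmic in $N$. We also do not know which simple family of noise distributions plays the Gaussian's role under pure privacy for general workloads.

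## Appendix A. Approximate Differential Privacy

Let $M$ be $(\varepsilon,\delta)$-DP, and write $P=M(u+e_z)$ and $P_0=M(u)$. Clip the density of $P$ to lie between $e^{-\varepsilon}P_0$ and $e^\varepsilon P_0$. This removes mass $\delta_1\le\delta$ and adds mass $\delta_2\le\delta$. Restore total mass one by moving the density toward that of $P_0$. The result $P'$ satisfies
$$\mathrm{TV}(P,P')\le\tfrac12\big(\delta_1+\delta_2+|\delta_1-\delta_2|\big)\le\delta .$$

Define $\phi_z=dP'/dP_0-1$. It has mean zero and variance at most $\mu^2$, with $\mu=2\sinh(\varepsilon/2)$. Identity (1) now holds up to $\delta$ times the length of the range of $f$. So Theorem 6 holds with the extra term $\delta|k|$. This has the following effects.

- Theorem 1(3) and Theorem 2 hold with an additional loss of $2\delta n$.
- In Theorem 1(1), for $q\in[0,1]^N$, clip the rules to $[0,n]$. Each $\partial_zF$ then has error at most $\delta n^2$. The final estimate has bias at most $r+\delta n^2$ and variance at most $r^2$.
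- In Theorem 1(2), suppose $|y|\le n$ on $S$. Then $\|v_1\|\le\mu n$, so $|k|\le n+\mu^2n^2$. If $\delta(n+\mu^2n^2)\le1/4$, the conclusion holds with $8r$ in place of $4r$.

For $\varepsilon\le1$ and $0<\delta\le1/2$, the resulting Gaussian mechanism is $(O(\varepsilon\sqrt{\log(1/\delta)}),\delta)$-DP [BS16].
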